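# Inference on Beta-Type Distribution Functions from Two Cross-Sections: The Minimax Price of an Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations are sampled, with one noisy measurement per unit. The additive error has the same distribution in both, and nothing is known about it except that it has mean zero and bounded variance. The latent densities have the form $x^a(1-x)^bw_j(x)$ on $[0,1]$, where $a,b\ge0$ are known and the unknown positive functions $w_j$ obey known bounds on $s\ge\max(a,b)+2$ derivatives. We construct confidence bands for both distribution functions with finite-sample coverage. For ordinary smooth errors of unknown order $\beta>1/2$, and locally uniformly on an open dense set of latent pairs, their width is $O_p((\log n/n)^\kappa)$, where
$$\kappa=\min\left\{\frac{s+1}{2(s+\beta+|a-b|)+1},\ \frac{s+2}{2(s+\beta+\max(a,b))+1}\right\}.$$
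We prove that this exponent is minimax optimal. It equals the exponent for known errors if and only if $a=b\le1+(2\beta-1)/(2s+2)$. The error may be asymmetric, and its characteristic function may have zeros. The bands yield a finite-sample test of stochastic dominance in this model.

## 1. Introduction

We study inference on two cumulative distribution functions (cdfs) $F_1$ and $F_2$ in the model
$$X_j=X_j^*+\epsilon_j,\qquad X_j^*\sim F_j,\quad \epsilon_j\sim Q,\qquad j=1,2.\tag{1}$$
Only $X_1$ and $X_2$ are observed, in separate samples, and $Q$ is unknown. For known $Q$, estimation of a latent cdf was studied by Fan (1991), Hall and Lahiri (2008), and Dattner, Goldenshluger and Juditsky (2011), and recently by Mynbaev, Martins-Filho and Brown (2026). An unknown $Q$ is usually estimated from a sample of pure errors (Dattner, Reiß and Trabs, 2016) or from repeated measurements (Li and Vuong, 1998; Delaigle, Hall and Meister, 2008; Kato, Sasaki and Ura, 2021).

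Adusumilli, Otsu and Whang (hereafter AOW) developed bootstrap bands and stochastic dominance tests for latent cdfs. They assume that $Q$ is known, or that it is symmetric and measurements are repeated. Their application compares two cross-sections of a survey for which neither holds. They therefore try several error distributions, and some conclusions change with the choice. Yet a dominance problem always comes with two populations, often measured by the same instrument. We ask how well the second population can replace knowledge of $Q$.

The closest earlier work is Gassiat, Le Corff and Lehéricy (2022). They identify a light-tailed signal with two dependent components under arbitrary noise with independent components. If the group label is taken as the second component, their dependence condition requires that the two latent Laplace transforms have no common zero. The source of identification used here is thus theirs. For compactly supported signals with a joint density, their minimax rate over unrestricted noise is a power of $\log\log n/\log n$. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain such rates for repeated measurements. Delaigle and Hall (2016) dispense with auxiliary data in another way, by assuming a symmetric error and a signal with no symmetric component. These results do not determine what is lost by not knowing an ordinary smooth error distribution.

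We determine this loss for latent densities of beta type. There are three contributions.

First, we construct a confidence set with finite-sample coverage for every centered error distribution obeying a variance bound. Its coverage does not depend on identification, and it involves no choice of bandwidth.

Second, we find the minimax exponent for ordinary smooth errors, near any pair in an open dense set that satisfies the constraints of the model strictly. It is
$$\kappa=\min\left\{\frac{s+1}{2(s+\beta+|a-b|)+1},\ \frac{s+2}{2(s+\beta+\max(a,b))+1}\right\},\tag{2}$$
while the exponent for known $Q$ is $\kappa_0=(s+1)/\{2(s+\beta)+1\}$. Our confidence set attains (2), up to a logarithmic factor, without knowing $\beta$. In the simplest case $a=b=0$ there is no loss. The main interest lies in densities that vanish at an endpoint, for which two losses can appear. Unequal boundary exponents act like $|a-b|$ additional derivatives of the error density. Flat boundaries make it hard to divide the variance between signal and error. We are not aware of an earlier derivation of either exponent.

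Third, the confidence set gives quantile bands and a dominance test that need neither repeated measurements nor a model for the error.

Several ingredients are borrowed. The cross relation (3) below is standard in blind channel identification (Xu, Liu, Tong and Kailath, 1995). Bezout identities are a classical tool for systems of convolution equations (see Casey and Walnut, 1994). Kato, Sasaki and Ura (2021) invert linear moment restrictions to obtain identification-robust bands in deconvolution. Choosing a linear statistic from a least favorable direction follows Donoho (1994). The main new steps are a sharp stability inequality for the cross relation (Lemma 4) and the matching lower bounds.

Section 2 gives the confidence set and its width, Section 3 treats optimality, and Section 4 gives applications. Appendix A proves the theorems from the lemmas of Appendix B.

## 2. Main result

### 2.1. Setup and confidence set

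Write $u^{\rm ft}(\omega)=\int e^{i\omega x}u(x)dx$, $\mathcal Lu(z)=\int e^{-zx}u(x)dx$, and $\langle\omega\rangle=1+|\omega|$. Let $\|w\|_{(s)}=\max_{0\le k\le s}\|w^{(k)}\|_\infty$, where $w^{(s-1)}$ is required to be Lipschitz.

Fix real numbers $0\le a\le b$. The ordering is no restriction, since $X_j$ can be replaced by $1-X_j$. Fix an integer $s\ge b+2$ and constants $K,L\ge1$. Put
$$p=a+1,\qquad q=b+1,\qquad \Lambda(x)=x^a(1-x)^b.$$
Let $\Theta$ be the set of pairs $F=(F_1,F_2)$ of cdfs on $[0,1]$ with densities
$$f_j=\Lambda w_j,\qquad \min w_j\ge1/L,\qquad \|w_j\|_{(s)}\le L.$$
This set is convex, and it is compact in the norm $\|F\|=\max_j\sup_t|F_j(t)|$. A pair is *interior* if all these inequalities are strict. We take $L$ large enough for interior pairs to exist. Let $\mathcal D=\{G-\tilde G:G,\tilde G\in\Theta\}$.

**Assumption C.** (i) For $j=1,2$ we observe $2n$ copies of $X_j$ from (1), and all latent variables and errors are mutually independent. (ii) $Q$ has mean zero and variance at most $K$. (iii) $F\in\Theta$.

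The constants $a,b,s,K,L$ are known. Common boundary exponents arise naturally when one population is split by a binary covariate whose conditional probability given $X^*$ is smooth and bounded away from zero and one.

Let $\psi$ be the characteristic function of $Q$, and let $\varphi_j=f_j^{\rm ft}\psi$ be that of $X_j$. Then
$$\varphi_1f_2^{\rm ft}-\varphi_2f_1^{\rm ft}=0.\tag{3}$$
This relation is linear in $F$ and does not involve $Q$. For $\rho\in(0,1]$ and a pair $G$ in $\Theta$ or $\mathcal D$, with derivatives $g_j$, define
$$S_\rho G(\omega)=\langle\omega\rangle^p\{\varphi_1(\omega)g_2^{\rm ft}(\omega)-\varphi_2(\omega)g_1^{\rm ft}(\omega)\}\,\mathbb I\{|\omega|\le W_\rho\},\qquad W_\rho=\rho^{-1/(p+1)}.$$
Define $\hat S_\rho$ by replacing each $\varphi_j$ with the empirical characteristic function of the first $n$ observations. Define $\check S_\rho$ in the same way from the last $n$. All these functions satisfy $r(-\omega)=\overline{r(\omega)}$, so their inner products $(k,r)=\int\bar k\,r$ are real.

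Let $\mathcal I_n$ be the set of triples $\iota=(\rho,j,t)$ such that $\rho\in[1/n,1]$ is a power of two, $j\in\{1,2\}$, and $t\in\{0,1/n,\dots,1\}$. Fix $\alpha\in(0,1)$, and set
$$x_n=\log\frac{4n|\mathcal I_n|}{\alpha},\qquad \tau_n=B\left\{\sqrt{\frac{8\pi Lx_n}{n}}+\frac{x_n}{n^{3/4}}\right\}+\sqrt{\frac{K+1}{n\alpha}}.$$
Here $B$ is the supremum of $\langle\omega\rangle^p|g_j^{\rm ft}(\omega)|$ over $G\in\Theta$, $j$ and $\omega$. It is finite by Lemma 1. Note that $\tau_n\asymp\sqrt{\log n/n}$.

The first half of the data selects test directions. For $\iota=(\rho,j,t)$, let
$$\mathcal A_\iota=\Big\{D\in\mathcal D:\ \|D\|\le\rho,\ \ D_j(t)\ge\rho/2,\ \ \Big|\int D_1\Big|\le2\tau_n\Big\}.$$
Let $\hat r_\iota$ be the unique element of smallest $L_2$-norm in the compact convex set $\hat S_\rho\mathcal A_\iota$, and put $\hat k_\iota=\hat r_\iota/\|\hat r_\iota\|_2$. Put $\hat k_\iota=0$ if $\mathcal A_\iota$ is empty or $\hat r_\iota=0$.

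The second half tests (3) in these directions. With $\bar X_1$ the mean of the whole first sample, the confidence set is
$$\mathcal C_n=\Big\{G\in\Theta:\ \Big|\int x\,dG_1-\bar X_1\Big|\le\tau_n,\ \ |(\hat k_\iota,\check S_\rho G)|\le\tau_n\text{ for all }\iota\in\mathcal I_n\Big\}.$$
It is convex. The band for $F_j(t)$ is the interval $\{G_j(t):G\in\mathcal C_n\}$, and its maximal width is
$$\Delta_n=\sup\{\|G-\tilde G\|:G,\tilde G\in\mathcal C_n\},$$
with $\Delta_n=0$ if $\mathcal C_n$ is empty. The midpoint of the band serves as an estimator.

### 2.2. Coverage and width

**Theorem 1.** *Under Assumption C, $P\{F\in\mathcal C_n\}\ge1-\alpha$ for every $n\ge2$. This probability is also at least $1-C/\log n$, where $C$ does not depend on $F$ or $Q$.*

The width depends on identification and on the error distribution.

**Definition.** A pair $F\in\Theta$ is *regular* if

(a) $\mathcal Lf_1$ and $\mathcal Lf_2$ have no common zero in $\mathbb C$, and

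(b) $w_1(0)w_2(1)\ne w_2(0)w_1(1)$.

Condition (b) says that the likelihood ratio takes different values at the two endpoints. Proposition 1 shows that regular pairs form an open dense set.

**Assumption OS.** For some $\beta>1/2$, the set $\{\omega:|\psi(\omega)|\ge K^{-1}\langle\omega\rangle^{-\beta}\}$ has measure at least $1/K$ in every interval of length $K$.

This covers Laplace and centered gamma errors. It also covers uniform and triangular errors, whose characteristic functions have zeros.

**Assumption SS.** For some $\lambda\in(0,1)$, $|\psi(\omega)|\ge K^{-1}\exp(-K|\omega|^\lambda)$ for all $\omega$.

**Theorem 2.** *Let $\Theta_0$ be a compact set of regular pairs, and let $\vartheta>0$. Suppose that Assumption C holds with $F\in\Theta_0$. With probability at least $1-C/n$, the following bounds hold.*

*(i) Under Assumption OS, $\Delta_n\le C(\log n/n)^\kappa$, with $\kappa$ as in (2).*

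*(ii) Under Assumption SS, $\Delta_n\le C(\log n)^{-(s+1)/\lambda+\vartheta}$.*

*(iii) With no further assumption on $Q$, $\Delta_n\le C(\log n)^{-(s+1)+\vartheta}$.*

*The constant $C$ depends only on $\Theta_0$, $\alpha$, $\vartheta$ and the constants in the assumptions.*

**Remark 1.** One confidence set satisfies all three bounds, since its construction uses neither $\beta$, $\lambda$ nor $\Theta_0$. Part (iii) includes normal errors. Regularity need not be verified in advance, because Theorem 1 holds without it and the width is observed.

**Remark 2.** The support and the boundary exponents are assumed known. The results therefore suit shares, rates and bounded scores, and do not apply directly to the unbounded incomes studied by AOW. The band is conservative, and we make no claim about its numerical performance. We prove optimality only for part (i), and only up to a logarithmic factor.

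## 3. Optimality

### 3.1. Lower bound

**Theorem 3.** *Let $\beta>1/2$, and let $K$ exceed a constant that depends only on $\beta$. Let $F\in\Theta$ be interior, and let $\vartheta>0$. There is $c>0$ such that, for all large $n$, there are $\tilde F\in\Theta$ and error distributions $Q,\tilde Q$ with the following properties.*

*(i) $Q$ and $\tilde Q$ satisfy Assumption C (ii), and the moduli of their characteristic functions lie between $K^{-1}\langle\omega\rangle^{-\beta}$ and $K\langle\omega\rangle^{-\beta}$.*

*(ii) $\|\tilde F-F\|\ge cn^{-\kappa}$, and $\|\tilde F-F\|\to0$.*

*(iii) The laws of the data under $(F,Q)$ and $(\tilde F,\tilde Q)$ are within $\vartheta$ in total variation.*

Every estimator therefore errs by at least $cn^{-\kappa}/2$ with probability at least $(1-\vartheta)/2$ under one of the two models. Every band of level $1-\alpha$ has width at least $cn^{-\kappa}$ with probability at least $1-2\alpha-\vartheta$ under either model. Together with Theorems 1 and 2, this shows that $\kappa$ is the minimax exponent on every sufficiently small closed neighborhood of a regular interior pair.

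**Remark 3.** The two terms of (2) come from different perturbations. A ripple of width $h$ in the error, convolved with the sharper boundary, looks like a ripple in both latent densities. Only its echo from the flatter boundary reveals it, and the echo is weaker by a factor $h^{b-a}$. This gives the first term.

For the second term, a one-sided perturbation of width $H$ is moved from the error to the latent variables. It changes their variances by an amount of order $H^{s+2}$, and is visible only at the flatter boundary.

The next result describes the role of regularity.

**Proposition 1.** *(i) The regular pairs are open and dense in $\Theta$.*

*(ii) If an interior pair $F$ violates (a), there are $\tilde F\in\Theta$ with $\tilde F\ne F$, and centered error distributions $Q,\tilde Q$ with finite variances, such that $(F,Q)$ and $(\tilde F,\tilde Q)$ give the same law of the data. This applies whenever $F_1=F_2$, so one cross-section does not suffice.*

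### 3.2. Comparison with known measurement error distribution

**Proposition 2.** *Suppose that Assumption C holds, that $Q$ is known, and that $|\psi(\omega)|\ge K^{-1}\langle\omega\rangle^{-\beta}$ for all $\omega$, with $\beta>1/2$. Then $F$ can be estimated with error $O_p((\log n/n)^{\kappa_0})$, uniformly on $\Theta$. For $K$ as in Theorem 3, the exponent $\kappa_0$ is optimal near every interior pair.*

Comparison with (2) gives
$$\kappa=\kappa_0\quad\Longleftrightarrow\quad a=b\le1+\frac{2\beta-1}{2s+2}.$$
In every other case, not knowing $Q$ costs a power of $n$. For example, take $\beta=2$, as for Laplace errors, and $s=6$. Then $\kappa_0=7/17$, and:

| Boundary behavior | $(a,b)$ | $\kappa$ | Source of loss |
|---|---|---|---|
| Beta(2,2) | (1,1) | 7/17 | none |
| Beta(2,5) | (1,4) | 7/23 | unequal boundaries |
| Beta(5,5) | (4,4) | 8/25 | flat boundaries |

## 4. Applications

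### 4.1. Confidence band for quantile function

Fix $0<u_1<u_2<1$. Under Assumption C, the sets $\{G_j^{-1}(u):G\in\mathcal C_n\}$ cover $F_j^{-1}(u)$ simultaneously in $j$ and $u$ with probability at least $1-\alpha$. For $u\in[u_1,u_2]$ all these quantiles lie in $[u_1/L,\,1-(1-u_2)/L]$, where the densities in the model are bounded away from zero. The width of this band is thus at most $C\Delta_n$, and Theorem 2 applies to it.

### 4.2. Stochastic dominance test

Consider $H_0:F_1(t)\le F_2(t)$ for all $t$. A common error preserves dominance, but it can also create dominance where there is none (Pomatto, Strack and Tamuz, 2020). A test of dominance between the observed distributions can therefore be inconsistent. We instead reject $H_0$ when $\mathcal C_n$ contains no pair with $G_1\le G_2$.

**Corollary 1.** *Under Assumption C, this test has level $\alpha$ for every $n\ge2$. Under the conditions of Theorem 2 (i), it rejects with probability tending to one, uniformly over $F\in\Theta_0$ with $\sup_t\{F_1(t)-F_2(t)\}>2C(\log n/n)^\kappa$. Under Assumption C alone, it is consistent against every fixed regular alternative.*

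Indeed, a true null is not rejected when $F\in\mathcal C_n$. On the same event, every $G\in\mathcal C_n$ satisfies $\sup(G_1-G_2)\ge\sup(F_1-F_2)-2\Delta_n$.

## Appendix A. Proofs of theorems

**Notation.** Constants $C$ may change from line to line. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put $\chi_y=\chi(\cdot/y)$. Split each density as $f=f^{\rm l}+f^{\rm r}$, where $f^{\rm l}=f\chi_{1/8}$. The two pieces are supported in $[0,1/4]$ and $[1/8,1]$.

Fix $\phi\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,s$, and put $\phi_y=y^{-1}\phi(\cdot/y)$. For $D\in\mathcal D$, let
$$R=f_1*D_2-f_2*D_1.$$
This function vanishes outside $[0,2]$. By Lemma 1, $|R^{\rm ft}(\omega)|\le C\langle\omega\rangle^{-2p-1}$.

### A.1. Proof of Theorem 1

Condition on the first halves of the samples, and fix $\iota$. Put
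$$u_j(x)=\int\overline{\hat k_\iota(\omega)}\langle\omega\rangle^pf_j^{\rm ft}(\omega)e^{i\omega x}d\omega.$$
Then $(\hat k_\iota,\check S_\rho F)$ is the average of $n$ independent copies of $Z=u_2(X_1)-u_1(X_2)$, and $EZ=0$ by (3).

Plancherel's identity gives $\|u_j\|_2^2\le2\pi B^2$. The densities of the $X_j$ are at most $L$, so ${\rm Var}(Z)\le4\pi LB^2$. Since $W_\rho\le\sqrt n$, we also have $|Z|\le2B\sqrt{2W_\rho}\le3Bn^{1/4}$. By Bernstein's inequality, the average exceeds $\tau_n$ in absolute value with probability at most $2e^{-x_n}$. These probabilities sum to $\alpha/(2n)$ over $\mathcal I_n$.

By Chebyshev's inequality, the constraint on the mean fails with probability at most $(K+1)/(2n\tau_n^2)\le\min\{\alpha/2,\,C/\log n\}$. ∎

### A.2. Proof of Theorem 2

It suffices to treat large $n$. With probability at least $1-C/n$, each of the four empirical characteristic functions is within $C\tau_n$ of its expectation on $[-n,n]$. To see this, apply Hoeffding's inequality on a grid of mesh $n^{-2}$, and bound the sample means of $|X_j|$ by $n$ using Markov's inequality. We work on this event.

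If $D\in\mathcal D$ and $\|D\|\le\rho$, Plancherel's identity gives
$$\|\hat S_\rho D-S_\rho D\|_2+\|\check S_\rho D-S_\rho D\|_2\le C\tau_nW_\rho^{p+1}\rho=C\tau_n.\tag{4}$$

Suppose that $\Delta_n\ge\rho$ for a power of two $\rho\in[L/n,1]$. By convexity, two elements of $\mathcal C_n$ have a difference $D$ with $\|D\|=\rho$. Each $D_j$ is $L$-Lipschitz. Hence, after a change of sign if necessary, $D\in\mathcal A_\iota$ for some $\iota=(\rho,j,t)$. The minimum norm property, (4), and the definition of $\mathcal C_n$ give
$$\|\hat r_\iota\|_2\le(\hat k_\iota,\hat S_\rho D)\le(\hat k_\iota,\check S_\rho D)+C\tau_n\le C\tau_n.$$
Now replace $D$ by an element of $\mathcal A_\iota$ with $\hat S_\rho D=\hat r_\iota$, and use (4) again. We obtain $D\in\mathcal D$ such that
$$\|D\|\ge\frac\rho2,\qquad\Big|\int D_1\Big|\le2\tau_n,\qquad\int_{-W_\rho}^{W_\rho}\langle\omega\rangle^{2p}\omega^2|\psi R^{\rm ft}|^2d\omega\le C\tau_n^2.\tag{5}$$
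In each part we choose $\rho$ so that (5) contradicts Lemma 4.

**Proof of (i).** We use the Logvinenko–Sereda theorem (see Kovrijkine, 2001). If a set $\mathcal E$ has measure at least $\gamma>0$ in every interval of length $\ell$, and $g$ is the Fourier transform of an $L_2$ function supported in $[-3,3]$, then $\int|g|^2\le C(\gamma,\ell)\int_{\mathcal E}|g|^2$.

Let $\mathcal E$ be the set in Assumption OS with $[-1,1]$ removed. It satisfies this condition with $\gamma=1/K$ and $\ell=2K+2$. For constants $C_1,C_2$ fixed below, put $\eta=C_1\tau_n$ and $h=\eta^{2\kappa/(s+1)}$. Choose a power of two $\rho\in(C_2h^{s+1},2C_2h^{s+1}]$. It lies in $[L/n,1]$ for large $n$.

Since $s\ge p+1$, the product $hW_\rho$ grows at least like a positive power of $n$. So there is $N$, not depending on $C_1$ or $C_2$, with $(hW_\rho)^{-N}\le\tau_n$ for large $n$. Put
$$\varpi(\omega)=\langle\omega\rangle^{2(p+1-\beta)}\langle h\omega\rangle^{-2N}.$$
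Apply the theorem to $g=R^{\rm ft}(\cdot)\phi^{\rm ft}(\cdot-\xi)$, multiply by $\varpi(\xi)$, and integrate over $\xi$. Since $\varpi*|\phi^{\rm ft}|^2\asymp\varpi$ uniformly in $h\le1$, we get from (5) that
$$\int\varpi|R^{\rm ft}|^2\le C\int_{\mathcal E}\varpi|R^{\rm ft}|^2\le C\tau_n^2+C(hW_\rho)^{-2N}\le C\tau_n^2.$$
Take $M=N+\beta$ in Lemma 4. For $h\le y\le1$, the Cauchy–Schwarz inequality gives
$$\delta(y)\le C\tau_n\Big(\int\langle\omega\rangle^{2\beta-2}\langle y\omega\rangle^{-2\beta}d\omega\Big)^{1/2}\le C_3\tau_ny^{1/2-\beta},$$
where $C_3$ does not depend on $C_1$ or $C_2$. With $C_1=\max(C_3,2)$, Lemma 4 yields $\|D\|\le C_4h^{s+1}$. This contradicts (5) if $C_2=2C_4$. Hence $\Delta_n<\rho\le C\tau_n^{2\kappa}$.

**Proof of (ii) and (iii).** Put $\lambda=1$ in case (iii). For small $\theta>0$, let
$$\Omega=(\log n)^{1/\lambda-\theta},\qquad h=(\log n)^{2\theta-1/\lambda},$$
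and choose $\rho$ from $h$ as above. Then $W_\rho\ge\Omega$ for large $n$. We claim that $\int_{-\Omega}^\Omega|R^{\rm ft}|$ tends to zero faster than any power of $\log n$.

In case (ii), $\Omega^\lambda=o(\log n)$, so (5) gives $\int_{-\Omega}^\Omega\omega^2|R^{\rm ft}|^2\le n^{-1/2}$. Splitting the integral at $|\omega|=n^{-1/8}$ proves the claim.

In case (iii), $|\psi|\ge1/2$ on $J=[K^{-1/2}/2,K^{-1/2}]$, so $\|R^{\rm ft}\|_{L_2(J)}\le C\tau_n$. Let $T$ be the Taylor polynomial of $R^{\rm ft}$ at zero of degree $N-1$. Then $|R^{\rm ft}(\omega)-T(\omega)|\le C(6|\omega|/N)^N$. Expansion in Legendre polynomials on $J$ gives $\sup_{|\omega|\le\Omega}|T|\le(C\Omega)^N\|T\|_{L_2(J)}$. Therefore
$$\sup_{|\omega|\le\Omega}|R^{\rm ft}(\omega)|\le(C\Omega)^N\tau_n+(C\Omega/N)^N.$$
Take $N=\lceil C'\Omega\rceil$ with $C'$ large. Since $\Omega\log\Omega=o(\log n)$, the right side is at most $n^{-1/4}+e^{-\Omega}$, which proves the claim.

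Now apply Lemma 4 with $\beta=1$ and $\eta$ defined by $\eta^{2\kappa}=h^{s+1}$. This $\eta$ is a fixed power of $\log n$. For $y\ge h$,
$$\delta(y)\le\langle\Omega\rangle^p\int_{-\Omega}^\Omega|R^{\rm ft}|+C(h\Omega)^{-M}\le\eta,$$
provided that $M$, and then $n$, are large. Thus $\|D\|\le Ch^{s+1}$, and we conclude as in (i), with $2\theta(s+1)\le\vartheta$. ∎

### A.3. Proof of Theorem 3

**Reduction.** Fix a centered, compactly supported distribution $Q_0$ with $|Q_0^{\rm ft}(\omega)|\asymp\langle\omega\rangle^{-\beta}$. For example, take an integer $k>\beta$ and center the $k$-fold convolution of the density proportional to $x^{\beta/k-1}(1-x)$ on $(0,1)$. The transform of this density decays like $|\omega|^{-\beta/k}$, and it has no real zero because the density is strictly decreasing.

Let $\mu=\frac34\delta_0+\frac18e^{-|x|}dx$, so that $\frac34\le\mu^{\rm ft}\le1$. Below we construct a smooth function $V$ supported in $[0,1]$, with $\int V=0$ and $\|V'\|_\infty\to0$. We also construct decompositions $f_j*V=D_j+E_j$ into smooth functions, with $D_j$ supported in $(0,1)$, such that for fixed small $\theta>0$,
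$$\|D_j'/\Lambda\|_{(s)}\le C\theta,\qquad\int\omega^2\langle\omega\rangle^{-2\beta}|E_j^{\rm ft}|^2d\omega\le C\theta^2/n.\tag{6}$$
Given these, set
$$\tilde F=F+D,\qquad\tilde Q=Q_0*\mu,\qquad Q=Q_0*(\mu+\mu*V').$$
Then $\tilde F\in\Theta$ for small $\theta$. Since $|\mu*V'(x)|\le C\|V'\|_\infty e^{-|x|}$, the measure $\mu+\mu*V'$ is a probability distribution for large $n$. It has mean zero because $\int V=0$. Property (i) follows.

The observed densities differ by $f_j*Q-\tilde f_j*\tilde Q=\mu*Q_0*E_j'$. The function $Q_0*E_j'$ is supported in a fixed compact set, and $\tilde f_j*\tilde Q(x)\ge e^{-|x|}/C$. The $\chi^2$-divergence for one observation is therefore at most
$$C\int e^{|x|}(\mu*Q_0*E_j')^2dx\le C\|Q_0*E_j'\|_2^2\le C\theta^2/n.$$
This gives (iii) for small $\theta$. For (ii), we give one construction for each term of (2). Fix an integer $N\ge q+\beta+2$.

**First construction.** Let $h=n^{-1/\{2(s+\beta+b-a)+1\}}$. Take a nonzero $\zeta\in C_c^\infty(0,1)$ whose moments of orders below $N$ vanish. Put
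$$V(x)=\theta h^{s+1-p}\zeta\Big(\frac{x-1/2}{h}\Big),\qquad D_j=f_j^{\rm l}*V,\qquad E_j=f_j^{\rm r}*V.$$
By Lemma 1, $|D_j^{\rm ft}|\le C|\omega|^{-p}|V^{\rm ft}|$ and $|E_j^{\rm ft}|\le C|\omega|^{-q}|V^{\rm ft}|$. The first bound and Fourier inversion give $\|D_j^{(k)}\|_\infty\le C_k\theta h^{s+1-k}$. Since $D_j$ is supported in $[1/2,3/4+h]$, the first part of (6) holds. The second bound shows that the integral in (6) is at most
$$C\theta^2h^{2(s+\beta+q-p)+1}=C\theta^2/n.$$
Finally, for each fixed $y$,
$$\frac{D_1(1/2+hy)}{\theta h^{s+1}}\to w_1(0)\int_0^\infty x^{a}\zeta(y-x)dx.$$
The limit is not identically zero, because fractional integration is injective. Hence $\|D\|\asymp h^{s+1}$.

**Second construction.** Let $H=n^{-1/\{2(s+\beta+b)+1\}}$. Take $\zeta\in C_c^\infty(1/2,1)$ with $\int\zeta=0$ and $\int x\zeta=1$, and put $V=\theta H^s\zeta(\cdot/H)$. The function $U_j=f_j*V$ is supported in $[H/2,1+H]$, and
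$$|U_j^{(k)}(x)|\le C_k\theta H^{s+1-k}\sup_{[x-H,x]}f_j.$$
Let $E_j^0(x)=U_j(x)\chi_H(1-x)$. It is supported in $[1-2H,1+H]$, and its $k$th derivative is at most $C_k\theta H^{s+q-k}$ in absolute value. By rescaling a fixed family of test functions dual to the monomials, choose $E_j^1\in C_c^\infty(1-2H,1-H)$ with bounds of the same order and the same moments of orders below $N$. Put $E_j=E_j^0-E_j^1$ and $D_j=U_j-E_j$.

Then $D_j$ is supported in $[H/2,1-H]$. On that interval,
$$|D_j^{(k)}|\le C_k\theta H^{s+1-k}\Lambda,\qquad|(1/\Lambda)^{(k)}|\le C_kH^{-k}/\Lambda.$$
This gives $\|D\|\to0$ and the first part of (6). Also
$$|E_j^{\rm ft}(\omega)|\le C\theta H^{s+q+1}\min\{|H\omega|^N,|H\omega|^{-2}\},$$
so the integral in (6) is at most $C\theta^2H^{2(s+\beta+q)-1}=C\theta^2/n$. Finally,
$$\|D\|\ge\int xD_1=\int xU_1=\int xV=\theta H^{s+2}.$$
Since $\max(h^{s+1},H^{s+2})=n^{-\kappa}$, one of the two constructions satisfies (ii). ∎

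### A.4. Proof of Proposition 1

(i) Openness is proved in Lemma 2. Interior pairs are dense by convexity. Given an interior pair, replace $f_2$ by the density proportional to $e^{\theta x}f_2(x)$. This translates the zeros of $\mathcal Lf_2$ by $\theta$ and multiplies $w_2(1)/w_2(0)$ by $e^\theta$. The new pair is in $\Theta$ for small $\theta$, and it is regular for all but countably many $\theta$.

(ii) A common zero $z_0$ is not real. Put $\Pi(z)=(z-z_0)(z-\bar z_0)/|z_0|^2$, and write $\partial=d/dx$. Let $\gamma$ solve $\Pi(\partial)\gamma=0$ with $\gamma(0)=0$ and $\gamma'(0)=|z_0|^2$. Since $\mathcal Lf_j(z_0)=0$,
$$u_j(x)=\int_{-\infty}^x\gamma(x-y)f_j(y)dy=-\int_x^\infty\gamma(x-y)f_j(y)dy$$
is supported in $[0,1]$ and solves $\Pi(\partial)u_j=f_j$. The substitutions $y=xv$ and $1-y=(1-x)v$ show that $u_j/\Lambda$ and $u_j'/\Lambda$ have $s$ bounded derivatives. By the equation, so does $u_j''/\Lambda$. Thus $\tilde f_j=f_j+\theta u_j''$ defines a different pair in $\Theta$ for small $\theta\neq0$.

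Let $g(x)=(1+|x|/\sigma)e^{-|x|/\sigma}/(4\sigma)$, so that $|g'|\le g/\sigma$ and $|g''|\le g/\sigma^2$. For large $\sigma$, the functions $\Pi(\partial)g+\theta g''$ and $\Pi(\partial)g$ are densities with the same mean, and
$$f_j*\{\Pi(\partial)g+\theta g''\}=\tilde f_j*\Pi(\partial)g.$$
Centering them gives $Q$ and $\tilde Q$. For the last statement, $\mathcal Lf_1$ has a zero, since otherwise Hadamard's factorization theorem would make $F_1$ a point mass. ∎

### A.5. Proof of Proposition 2

Let $h=(\log n/n)^{1/\{2(s+\beta)+1\}}$, and define $k$ by $k^{\rm ft}=(\phi_h*\mathbb I_{[0,3]})^{\rm ft}/\psi$. Then $Ek(t-X_j)=\phi_h*F_j(t)$ on $[0,1]$, and
$$\|k\|_2\le Ch^{1/2-\beta},\qquad\|k\|_\infty+h\|k'\|_\infty\le Ch^{-\beta}.$$
Bernstein's inequality on a grid of polynomial size shows that the sample means estimate $\phi_h*F_j$ with uniform error $O_p(h^{s+1})$. Choose $G\in\Theta$ for which the functions $\phi_h*G_j$ are uniformly closest to these estimates. Lemma 3 gives $\|G-F\|=O_p(h^{s+1})$.

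For the lower bound, use the reduction in A.3 with $V=0$, so that $Q=\tilde Q$. Take $D_j=-E_j=\theta h^{s+1}\zeta((\cdot-1/2)/h)$, with $h=n^{-1/\{2(s+\beta)+1\}}$ and $\zeta$ from the first construction. Then (6) holds by a change of variables. ∎

## Appendix B. Lemmas

### B.1. Transforms of the latent densities

The first lemma is a standard endpoint expansion (Erdélyi, 1956), in the uniform version that we need.

**Lemma 1.** *Let $d\ge1$, and let $u(x)=x^{d-1}v(x)\mathbb I\{x>0\}$, where $v$ vanishes on $[1,\infty)$ and $\|v\|_{(s)}\le C$ on $[0,\infty)$. Uniformly in such $v$ and in ${\rm Re}\,z\ge0$,*
$$\mathcal Lu(z)=\sum_{k<s}c_k(1+z)^{-d-k}+O(|1+z|^{-s}),$$
*with bounded coefficients and $c_0=\Gamma(d)v(0)$. In particular, uniformly on $\Theta$,*
$$|(f_j^{\rm l})^{\rm ft}(\omega)|\le C\langle\omega\rangle^{-p},\qquad|(f_j^{\rm r})^{\rm ft}(\omega)|\le C\langle\omega\rangle^{-q}.$$

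*Proof.* Let $T$ be the Taylor polynomial of $e^xv(x)$ at zero of degree $s-1$. The function $x^{d-1}e^{-x}T(x)$ gives the displayed sum. For $k\le s$, the $k$th derivative of the remainder is $O(x^{d-1+s-k})$ near zero and decays exponentially at infinity. Integrating by parts $s$ times proves the expansion. Apply it to $f_j^{\rm l}$ and $f_j^{\rm r}(1-\cdot)$. ∎

We use two results from complex analysis. By the Phragmén–Lindelöf principle, a function that is analytic on a closed half-plane, grows polynomially, and is bounded on the boundary obeys the same bound inside. By the corona theorem (Carleson, 1962), if $\Phi_1,\Phi_2$ are bounded and analytic on an open half-plane with $|\Phi_1|+|\Phi_2|\ge\gamma>0$, then $g_1\Phi_1+g_2\Phi_2=1$ for some bounded analytic $g_1,g_2$. Their bounds depend only on $\gamma$ and the bounds for $\Phi_1,\Phi_2$.

**Lemma 2.** *(i) There are $c\ge1$ and $C$ such that, for all $F\in\Theta$ and ${\rm Re}\,z\ge c$,*
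$$C^{-1}|z|^{-p}\le|\mathcal Lf_j(z)|\le C|z|^{-p}.$$

*(ii) The regular pairs are open in $\Theta$. For each regular pair there are analytic functions $\nu_1,\nu_2$ on ${\rm Re}\,z<c+1$ with*
$$e^z\{\nu_1\mathcal Lf_1+\nu_2\mathcal Lf_2\}=1,\qquad|\nu_j(z)|\le C(1+|z|)^q.\tag{7}$$
*The constant is uniform on compact sets of regular pairs.*

*Proof.* (i) Lemma 1 gives $\mathcal Lf_j^{\rm l}(z)=\Gamma(p)w_j(0)(1+z)^{-p}+O(|1+z|^{-p-1})$. The function $(1+z)^qe^{z/8}\mathcal Lf_j^{\rm r}(z)$ is bounded on the imaginary axis, and hence on the right half-plane. Since $q\ge p$, the leading term dominates once ${\rm Re}\,z$ is large.

(ii) Put $\zeta=z-c-1$. Apply Lemma 1 to $e^{-(c+1)x}f_j^{\rm l}(x)$ and to $e^{(c+1)x}f_j^{\rm r}(1-x)$. On the line ${\rm Re}\,\zeta=0$,
$$\mathcal Lf_j^{\rm l}(z)=(1+\zeta)^{-p}\Pi_j+O(|1-\zeta|^{-s}),$$
$$e^z\mathcal Lf_j^{\rm r}(z)=\Gamma(q)w_j(1)(1-\zeta)^{-q}+O(|1-\zeta|^{-q-1}).$$
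Here $\Pi_j$ is a polynomial in $(1+\zeta)^{-1}$ with constant term $\Gamma(p)w_j(0)$.

We now eliminate the left endpoint. The ratio $\Pi_2/\Pi_1$ is analytic near zero in the variable $(1-\zeta)^{-1}$. Let $m$ be its Taylor polynomial of degree $s-1$ in that variable. Then $m$ is bounded on ${\rm Re}\,\zeta\le0$, its constant term is $w_2(0)/w_1(0)$, and $\Pi_2-m\Pi_1=O(|1-\zeta|^{-s})$ on the line. Define
$$\Phi_1=e^z\mathcal Lf_1,\qquad\Phi_2=(1-\zeta)^qe^z(\mathcal Lf_2-m\mathcal Lf_1).$$
Since $s\ge q+1$, on the line we have
$$|\Phi_2-\Phi_\infty|\le\frac{C}{|1-\zeta|},\qquad\Phi_\infty=\Gamma(q)\Big\{w_2(1)-\frac{w_2(0)}{w_1(0)}w_1(1)\Big\}.$$
The Phragmén–Lindelöf principle extends this bound to ${\rm Re}\,\zeta\le0$. All constants so far are uniform on $\Theta$.

For a regular pair, (b) gives $\Phi_\infty\neq0$, and (a) shows that $\Phi_1$ and $\Phi_2$ have no common zero. Hence $|\Phi_1|+|\Phi_2|$ is bounded away from zero on the half-plane. Convergence in $\Theta$ implies uniform convergence of the $w_j$ and their first $s-1$ derivatives. The lower bound therefore persists on a neighborhood of the pair. Together with (i), this proves openness.

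Finally, take $g_1,g_2$ from the corona theorem, and set $\nu_2=(1-\zeta)^qg_2$ and $\nu_1=g_1-m\nu_2$. ∎

### B.2. Stability of the cross relation

**Lemma 3.** *For $D\in\mathcal D$ and $0<h\le1$,*
$$\|D\|\le2\max_j\sup_{t\in[0,1]}|\phi_h*D_j(t)|+Ch^{s+1}.$$

*Proof.* We first show that $\|D_j'\|_\infty\le C(\|D\|/y+y^s)$ for all $y>0$. This is trivial for $y>1/4$. Let $y\le1/4$ and $0<x\le1/2$. Points $x>1/2$ are treated by reflection.

Write $D_j'(v)=v^ag(v)$, where $g$ has $s$ bounded derivatives on $[0,3/4]$. Take $\zeta\in C_c^\infty(1/2,1)$ with integral one and vanishing moments of orders $1,\dots,s-1$. Taylor's formula for $g$ gives
$$D_j'(x)=\int D_j'(x+yv)\,\zeta(v)\Big(\frac{x}{x+yv}\Big)^adv+O(y^s).$$
The factor multiplying $D_j'$ has a uniformly bounded derivative in $v$. Integration by parts proves the claim.

Hence $\|D_j-\phi_h*D_j\|_\infty\le Ch(\|D\|/y+y^s)$. Take $y=2Ch$ and rearrange. ∎

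**Lemma 4.** *Let $\Theta_0$ be a compact set of regular pairs, let $\beta>1/2$ and $M>0$, and define $\kappa$ by (2). Let $F\in\Theta_0$, $D\in\mathcal D$, $\eta\in(0,1]$, and $h=\eta^{2\kappa/(s+1)}$. Put*
$$\delta(y)=\int\langle\omega\rangle^p\langle y\omega\rangle^{-M}|R^{\rm ft}(\omega)|d\omega.$$
*If $|\int D_1|\le\eta$ and $\delta(y)\le\eta y^{1/2-\beta}$ for all $y\in[h,1]$, then $\|D\|\le Ch^{s+1}$. The constant does not depend on $F$, $D$ or $\eta$.*

*Proof.* Put $e(y)=\eta y^{1/2-\beta-q}$ and $H=\eta^{1/(s+q+\beta-1/2)}$. The definition of $\kappa$ implies
$$h\le H,\qquad e(H)=H^s,\qquad h^pe(h)\le h^{s+1},\qquad H^{s+2}\le h^{s+1}.\tag{8}$$
Round $h$ and $H$ up to powers of two, which preserves (8) up to constants. All scales and sums below run over powers of two in $[h,1]$.

Call a smooth function $u$ a *$y$-bump* if it is supported in $[-4,4]$ and $\|u^{(k)}\|_1\le C_ky^{-k}$ for every $k$, with constants independent of $y,\eta,F,D$. For such a function, $\|u^{(k)}\|_\infty\le C_{k+1}y^{-k-1}$. Also $|\mathcal Lu(-c-i\omega)|\le C_N\langle y\omega\rangle^{-N}$ for every $N$, where $c$ is as in Lemma 2.

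*Step 1: a common factor.* By Lemma 2 (i), $\mathcal LD_1/\mathcal Lf_1$ is analytic and $O(1/|z|)$ on ${\rm Re}\,z\ge c$. By the Paley–Wiener theorem, it equals $\mathcal LV$ for a function $V$ that vanishes on $(-\infty,0)$ and has $\|e^{-cx}V\|_2\le C$. Thus
$$D_1=f_1*V,\qquad\mathcal L(D_2-f_2*V)=\mathcal LR/\mathcal Lf_1.\tag{9}$$
Multiplying (7) by $\mathcal LV$ gives, on the line $z=c+i\omega$,
$$\mathcal LV=e^z(\nu_1\mathcal LD_1+\nu_2\mathcal LD_2)-e^z\nu_2\,\mathcal LR/\mathcal Lf_1.\tag{10}$$
We use Parseval's identity in the form $\int Vu=(2\pi)^{-1}\int\mathcal LV(z)\mathcal Lu(-z)d\omega$.

Since $R$ vanishes outside $[0,2]$, the function $\mathcal LR(c+i\cdot)$ is the convolution of $\mathcal LR(i\cdot)$ with a fixed Schwartz function. Replacing $R^{\rm ft}(\omega)$ by $\mathcal LR(c+i\omega)$ therefore increases $\delta(y)$ by at most a constant factor, uniformly in $y\le1$.

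The first term of (10) is analytic and polynomially bounded on ${\rm Re}\,z\le c$, because the $D_j$ vanish outside $[0,1]$. If $u\in C_c^\infty(0,\infty)$, then $\mathcal Lu(-z)$ decays faster than any power of $|z|$ on that half-plane. By Cauchy's theorem, the first term contributes nothing to $\int Vu$. The second term is at most $C\langle\omega\rangle^{p+q}|\mathcal LR|$, and $\langle\omega\rangle\le\langle y\omega\rangle/y$. Hence
$$\Big|\int Vu\Big|\le Cy^{-q}\delta(y)\le Ce(y)\quad\text{for every $y$-bump supported in }(0,4].\tag{11}$$
Parseval's identity and (9) also give
$$\sup_{t\in[0,1]}|\phi_h*(D_2-f_2*V)(t)|\le C\delta(h)\le Ch^{s+1}.\tag{12}$$

*Step 2: bumps that meet the origin.* We show that
$$\Big|\int Vu\Big|\le C\{y^s+e(y)\}\quad\text{for every $y$-bump }u.\tag{13}$$
For $y>1/8$ this follows from the $L_2$ bound on $V$, so let $y\le1/8$.

On $[0,1/2]$, the function $D_1$ equals $x^p$ times a polynomial of degree below $s$, up to $O(x^{p+s})$. The same holds for $f_1*(x^k\mathbb I\{x>0\})$, $0\le k<s$, whose leading term is a positive constant times $w_1(0)x^{p+k}$. Solving a triangular system gives a polynomial $\Pi$ of degree below $s$, with bounded coefficients, such that
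$$D^\circ=D_1-f_1*\Pi_+\quad\text{satisfies}\quad|D^\circ(x)|\le Cx^{p+s}\text{ on }[0,1/2].$$
Here $\Pi_+=\Pi\,\mathbb I\{x>0\}$. We have $\mathcal L(V-\Pi_+)=\mathcal LD^\circ/\mathcal Lf_1$.

Let $u$ be a $y$-bump supported in $[-4,2y]$, and write $D^\circ=\chi_{2y}D^\circ+(1-\chi_{2y})D^\circ$. The second part is supported in $[2y,\infty)$ and grows at most polynomially. Its contribution to Parseval's integral vanishes, as one sees by closing the contour to the right. The first part has $L_1$-norm at most $Cy^{p+s+1}$. So, for large $N$,
$$\Big|\int(V-\Pi_+)u\Big|\le Cy^{p+s+1}\int\langle\omega\rangle^p\langle y\omega\rangle^{-N}d\omega\le Cy^s.\tag{14}$$

Apply (11) and (14) to $u=y^{-1}\zeta_k(\cdot/y)$, where $\zeta_0,\dots,\zeta_{s-1}\in C_c^\infty(0,1)$ are dual to the monomials. This bounds the coefficients of $\Pi(y\,\cdot)$, and gives
$$\sup_{[0,2y]}|\Pi|\le C\{y^s+e(y)\}.$$
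For a general $y$-bump $u$, apply this bound and (14) to $u\chi_y$, and apply (11) to $u(1-\chi_y)$. This proves (13). For $y\le H$, its right side is at most $Ce(y)$.

*Step 3: coarse scales.* We show that
$$\Big|\int Vu\Big|\le C\sum_{H\le v\le y}(v/y)^2e(v)\quad\text{for every $y$-bump with }y\ge H.\tag{15}$$
This is where the constraint on the mean is used. By (9), $\int D_1=\int D_1\chi_2=\int V\Xi$, where
$$\Xi(x)=\int\chi_2(x+t)f_1(t)dt.$$
The function $\Xi-\chi_1$ is a $1$-bump supported in $[1,4]$. For $v\le1/2$, the function $(\chi_{2v}-\chi_v)/v$ is a $v$-bump supported in $[v,4v]$. By telescoping, (11), and $q+\beta-1/2>1$,
$$\Big|\int V\chi_y\Big|\le\eta+C\sum_{y\le v\le1}v\,e(v)\le Cy\,e(y).$$

Now decompose
$$u=u(0)\chi_y+u(1-\chi_y)+\{u-u(0)\}\chi_H+\sum_{H\le v<y}\{u-u(0)\}(\chi_{2v}-\chi_v).$$
Since $|u(0)|\le C/y$, the first term contributes at most $Ce(y)$. So does the second, by (11).

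The third term may be multiplied by $\chi_H(-x)$ without changing its integral against $V$. It is then $(H/y)^2$ times an $H$-bump, and (13) applies. Each term of the sum is $(v/y)^2$ times a $v$-bump supported in $(0,4]$, and (11) applies. This proves (15).

*Step 4: summing over scales.* Write
$$\phi_h*f_j=\phi_1*f_j+\sum_{h\le y\le1/2}(\phi_y-\phi_{2y})*f_j.$$
The first term is a $1$-bump. We check that the term indexed by $y$ is $y^p$ times a $y$-bump. Let $d(x)$ be the distance from $x$ to $\{0,1\}$.

Where $d(x)\le4y$, the $k$th derivative of that term is $O(y^{p-1-k})$. Elsewhere in $[0,1]$ it is $O(y^{s-k}d(x)^{p-1-s})$, by the vanishing moments of $\phi_y-\phi_{2y}$ and the bound $|f_j^{(s)}|\le Cd^{p-1-s}$. At all other points it is zero. Since $s>p$, its $L_1$-norm is $O(y^{p-k})$, as required.

The change of variable $x\mapsto t-x$, with $t\in[0,1]$, preserves these properties. By (13) and (15),
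$$|\phi_h*f_j*V(t)|\le C\sum_{h\le y\le H}y^pe(y)+C\sum_{H\le v\le1}v^2e(v)\sum_{v\le y\le1}y^{p-2}.$$
Since $y^pe(y)$ is a negative power of $y$, its sum over all of $[h,1]$ is at most $Ch^pe(h)\le Ch^{s+1}$. This bounds the first term. For the second term there are three cases.

- If $p<2$, the inner sum is at most $Cv^{p-2}$, so the same bound applies.
- If $p>2$, the inner sum is bounded. The term is at most $CH^2e(H)\le CH^{s+2}\le Ch^{s+1}$.
- If $p=2$, the term is at most $CH^{s+2}\log(2/H)$. In this case the second fraction in (2) strictly exceeds the first, so this is again at most $Ch^{s+1}$.

With (9) and (12), we obtain $|\phi_h*D_j|\le Ch^{s+1}$ on $[0,1]$ for $j=1,2$. Lemma 3 completes the proof. ∎

## References

Adusumilli, K., Otsu, T. and Y.-J. Whang. Inference on distribution functions under measurement error, SIER Working Paper 108, Seoul National University.

Capitao-Miniconi, J., Gassiat, É. and L. Lehéricy (2024) Deconvolution of repeated measurements corrupted by unknown noise, arXiv:2409.02014.

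Carleson, L. (1962) Interpolations by bounded analytic functions and the corona problem, *Annals of Mathematics*, 76, 547–559.

Casey, S. D. and D. F. Walnut (1994) Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms, *SIAM Review*, 36, 537–577.

Dattner, I., Goldenshluger, A. and A. Juditsky (2011) On deconvolution of distribution functions, *Annals of Statistics*, 39, 2477–2501.

Dattner, I., Reiß, M. and M. Trabs (2016) Adaptive quantile estimation in deconvolution with unknown error distribution, *Bernoulli*, 22, 143–192.

Delaigle, A. and P. Hall (2016) Methodology for non-parametric deconvolution when the error distribution is unknown, *Journal of the Royal Statistical Society B*, 78, 231–252.

Delaigle, A., Hall, P. and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665–685.

Donoho, D. L. (1994) Statistical estimation and optimal recovery, *Annals of Statistics*, 22, 238–270.

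Erdélyi, A. (1956) *Asymptotic Expansions*, Dover.

Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems, *Annals of Statistics*, 19, 1257–1272.

Gassiat, É., Le Corff, S. and L. Lehéricy (2022) Deconvolution with unknown noise distribution is possible for multivariate signals, *Annals of Statistics*, 50, 303–323.

Hall, P. and S. N. Lahiri (2008) Estimation of distributions, moments and quantiles in deconvolution problems, *Annals of Statistics*, 36, 2110–2134.

Kato, K., Sasaki, Y. and T. Ura (2021) Robust inference in deconvolution, *Quantitative Economics*, 12, 109–142.

Kovrijkine, O. (2001) Some results related to the Logvinenko–Sereda theorem, *Proceedings of the American Mathematical Society*, 129, 3037–3047.

Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139–165.

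Mynbaev, K., Martins-Filho, C. and C. Brown (2026) Estimation of distribution functions, their jumps and interval probabilities under measurement error, arXiv:2608.13152.

Pomatto, L., Strack, P. and O. Tamuz (2020) Stochastic dominance under independent noise, *Journal of Political Economy*, 128, 1877–1900.

Xu, G., Liu, H., Tong, L. and T. Kailath (1995) A least-squares approach to blind channel identification, *IEEE Transactions on Signal Processing*, 43, 2982–2993.
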